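# Universal Source Polarization for Three Decoders with a Subquadratic Number of Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that any three source codes, designed for three decoders with different side information, can be chained into one code with relative rate loss $\epsilon$ using $O(\epsilon^{-1.757})$ blocks. The scheme of Ye and Barg needs order $\epsilon^{-2}$ blocks, and we prove that so does every nesting of its two-way additive step. For an explicit triple of polar codes, every scheme that reproduces the component encodings exactly, one block at a time, needs $\Omega(\epsilon^{-3/2})$ blocks.

## I. Introduction

A polar code [1], [2] is designed for one channel or one source. It remains reliable when the observations are replaced by better ones, in the sense of degradation [3] or of the less noisy order [4]. Without such an ordering, a single polar code under successive cancellation decoding can miss the compound rate. This was shown for channels by Hassani, Korada and Urbanke [5] and for nonbinary sources by Abbe [6].

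One remedy is to interleave the decoding of many blocks or to change the transform. The staircase scheme of Hassani and Urbanke [7] serves all binary symmetric-output channels of a given capacity. It multiplies the polar block length $N$ by $O(N\log N/\epsilon)$ for a rate loss $\epsilon$. Şaşoğlu and Wang [8] gave another construction, which Shuval and Tal [9] extended to processes with memory.

A second remedy is chaining, which is used in [7] and, for broadcast channels, in [10]. Two decoders pass through $t$ linked blocks in opposite directions, and the relative rate loss is $1/t$. Ye and Barg [11] developed this idea for source coding with side information and observed that it applies to arbitrary component codes. They serve $K$ decoders by nesting the two-way step along a binary tree. After optimization, their scheme uses about $(D/\epsilon)^D$ blocks, where $D=\lceil\log_2K\rceil$. Thus a third decoder raises the number of blocks from $1/\epsilon$ to $4/\epsilon^2$. We know of no published chaining scheme for three decoders with an exponent below 2.

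In this paper we show that this squaring is unnecessary. In Section II we construct explicit chains for three decoders with at most $15\,\epsilon^{-\gamma}$ blocks, where
$$\gamma=\frac{\log 5}{\log(5/2)}=1.7564\ldots \tag{1}$$
As in [11], the component codes are arbitrary and the encoder only adds their outputs. The gain is visible at moderate lengths: 261 blocks attain a rate loss for which the scheme of [11] needs at least 1065.

Section III contains two lower bounds. The first solves the length optimization problem for nested additive chains exactly: at any depth of nesting they need at least $2/\epsilon^2$ blocks. The second allows arbitrary encoders and shows that the exponent cannot be brought below $3/2$. It combines the acyclic set argument of index coding [12] with a lemma on permutations due to Beame and Huynh-Ngoc [13]. We do not close the gap between $3/2$ and $\gamma$, and we treat only three decoders.

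## II. Problem Statement and Coding Scheme

### A. Problem statement and preliminaries

We write $[t]=\{1,\dots,t\}$. Let $X$ be a memoryless source over $\mathcal X=\mathbb F_q$, and let $Y_k$ be the side information of decoder $k$, where $k=1,2,3$. We are given three *component codes* of length $N$,
$$f_k:\mathcal X^N\to\mathbb F_q^L,\qquad g_k:\mathbb F_q^L\times\mathcal Y_k^N\to\mathcal X^N,$$
with error probabilities $P_k$. Shorter outputs are padded to the common length $L$. An element of $\mathbb F_q^L$ is called a *word*. A source sequence of length $tN$ is divided into blocks $x[1],\dots,x[t]$ of length $N$.

**Definition II.1.** A *chain of length $t$* consists of a map $f:\mathcal X^{tN}\to\mathbb F_q^M$ and three linear orders $<_1,<_2,<_3$ on $[t]$ with the following property. For all $k$ and $i$, the word $f_k(x[i])$ is a function of $f(x)$ and of the blocks $x[j]$ with $j<_ki$. The *overhead* of the chain is $M/(tL)-1$.

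Decoder $k$ processes the blocks in the order $<_k$. For each block it computes $f_k(x[i])$ and applies $g_k$. It can fail only if $g_k$ fails on some block when given the correct word. Hence a chain with overhead $\epsilon$ has rate $(1+\epsilon)L/N$ and error probability at most $tP_k$ at decoder $k$.

The scheme of [11] first chains $t_1$ blocks for decoders 1 and 2, and then chains $t_2$ copies of the result to add decoder 3. It sends $t_1t_2+t_1+t_2$ words for $t=t_1t_2$ blocks. Its overhead is $\epsilon=1/t_1+1/t_2$, so $t\ge4/\epsilon^2$.

### B. Informal description: nine blocks

Our encoder sends a list of sums, and each word $f_k(x[i])$ enters exactly one of them. The following table describes a chain with 9 blocks and 13 sums. Each entry is the number of the sum that contains the word.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $f_1(x[i])$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
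| $f_2(x[i])$ | 4 | 3 | 8 | 9 | 6 | 7 | 10 | 11 | 13 |
| $f_3(x[i])$ | 2 | 6 | 4 | 5 | 13 | 11 | 8 | 9 | 12 |

For instance, sum 4 is $f_1(x[4])+f_2(x[1])+f_3(x[3])$. The three decoding orders are
$$(1,2,3,4,5,6,7,8,9),\qquad(7,6,8,3,2,5,9,4,1),\qquad(9,5,4,8,6,2,1,3,7).$$
When decoder $k$ reaches block $i$, all other terms of the sum containing $f_k(x[i])$ come from blocks that it already knows.

This chain sends four extra words. With four extra words the scheme of [11] handles four blocks, and by Theorem III.1 no nested chain handles more than six.

The general construction alternates two operations. A *subdivision* doubles the number of extra words and roughly quadruples the number of blocks. By itself it gives the exponent 2. An *insertion* removes three words from their sums, combines them into one new sum, and fills the vacated places with the three words of a new block. It gains a block without an extra word.

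A careless insertion creates a circular dependence for some decoder. We therefore keep track of places where insertions are safe. Each round produces enough such places to raise the growth factor from 4 to 5.

### C. Formal description of the coding scheme

**Theorem II.2.** *For any three component codes and every $h\ge1$ there is a chain of length*
$$t_h=\frac{6\cdot5^h+(-2)^h}{14}-2^{h-1} \tag{2}$$
*that sends $t_h+2^h$ words, each a sum of at most three component outputs. Consequently, for every $0<\epsilon\le1$ there is a chain with overhead at most $\epsilon$ and length at most $15\,\epsilon^{-\gamma}$.*

We first translate the problem into the language of graphs. A *colored graph* is a bipartite graph whose two kinds of vertices are called *blocks* and *sums*. Its edges have colors $1,2,3$, and each vertex meets at most one edge of each color. It is *full* if every block has degree 3. The *excess* of a full graph is the number of sums minus the number of blocks.

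The *$k$-th orientation* directs the edges of color $k$ from sums to blocks, and all other edges from blocks to sums. A colored graph is *admissible* if all three orientations are acyclic. Equivalently, each color class is a uniquely restricted matching in the sense of Golumbic, Hirst and Lewenstein [14]. Edge colorings with this property are studied in [15].

**Lemma II.3.** *A full admissible graph with $t$ blocks and excess $r$ gives a chain of length $t$ that sends $t+r$ words.*

*Proof.* For each sum vertex $s$, send the sum of the words $f_k(x[b])$ over all edges $bs$, where $k$ is the color of the edge. Let $<_k$ be a topological order of the $k$-th orientation, restricted to the blocks.

Each block $b$ has an edge $bs$ of color $k$. Any other neighbor $b'$ of $s$ satisfies $b'\to s\to b$, so $b'<_kb$. Thus $f_k(x[b])$ is obtained from sum $s$ by subtracting functions of earlier blocks. ∎

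The induction needs a stronger property than admissibility. Suppose that some edges of a colored graph are *marked*. The connected components formed by the marked edges, including isolated vertices, are called *clusters*.

**Definition II.4.** A marking is *good* if

1. every cluster is a star with at most three leaves, possibly none;
2. for each $k$, the clusters can be ordered so that every unmarked edge, in the $k$-th orientation, leads from a cluster to a strictly later one.

A graph with a good marking is admissible. Indeed, by condition 2 a directed cycle could use only marked edges, and by condition 1 these form a forest.

**Lemma II.5.** *Let $G$ be a full graph with $n$ vertices, excess $r$, and a good marking with $m$ edges. Then there is a full graph $G'$ with a good marking and parameters*
$$n'=4n+2m,\qquad m'=3n-m,\qquad r'=2r. \tag{3}$$

*Proof.* Colors and subscripts are taken modulo 3. We write an edge of $G$ as $bs$, where $b$ is the block and $s$ is the sum.

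*Subdivision.* Replace each vertex $w$ by three vertices $w_1,w_2,w_3$ of the same kind and one vertex $\bar w$ of the opposite kind. Join $\bar w$ to $w_j$ by an edge of color $j$, called a *spoke*. Replace each edge $bs$ of color $k$ by the two edges
$$b_{k+1}s_{k+2},\qquad b_{k+2}s_{k+1},$$
both of color $k$. The result is a full colored graph with $4n$ vertices and excess $2r$.

*Insertion.* For each marked edge $e=bs$ of $G$, of color $k$, delete the three edges
$$b_{k+2}s_{k+1},\qquad b_{k+1}\bar b,\qquad \bar s\,s_{k+2}.$$
Their colors are $k$, $k+1$ and $k+2$, respectively. Different marked edges delete different edges. Add a sum $z_e$ and a block $u_e$, joined as follows.

| color of the edge | $k$ | $k+1$ | $k+2$ |
|---|---|---|---|
| neighbor of $z_e$ | $b_{k+2}$ | $b_{k+1}$ | $\bar s$ |
| neighbor of $u_e$ | $s_{k+1}$ | $\bar b$ | $s_{k+2}$ |

Every vertex that loses an edge receives a new edge of the same color. Thus the resulting graph $G'$ is a full colored graph with $4n+2m$ vertices and excess $2r$.

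*Marking.* Mark all remaining spokes. For each marked edge $e=bs$ of $G$, of color $k$, also mark the edge $b_{k+1}s_{k+2}$. This marks $(3n-2m)+m$ edges, which proves (3).

Both ends of the marked edge $b_{k+1}s_{k+2}$ have lost their spokes, and neither lies on another marked edge. The clusters of $G'$ are therefore:

- for each vertex $w$ of $G$, the star $C_w$ formed by $\bar w$ and its remaining spokes;
- for each marked edge $e$ of $G$, the pair $R_e=\{b_{k+1},s_{k+2}\}$ and the single vertices $u_e$ and $z_e$.

This proves condition 1.

*Ordering the clusters.* The construction is invariant under cyclic shifts of the colors, so it suffices to prove condition 2 for the first orientation.

Each cluster of $G'$ descends from one cluster of $G$. Arrange the groups of descendants in the order that condition 2 provides for $G$. An unmarked edge of $G$ gives two edges of $G'$ with the same color and direction, and these lead from a group to a later group.

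All other unmarked edges of $G'$ meet some $u_e$ or $z_e$ and stay inside a group. Write $\langle v\rangle$ for the cluster of $G'$ that contains $v$. For a marked edge $e=bs$, the six edges at $z_e$ and $u_e$ are directed as follows.

| color of $e$ | edges at $z_e$ | edges at $u_e$ |
|---|---|---|
| 1 | $R_e,\ C_s\ \to z_e\to\ \langle b_3\rangle$ | $\langle s_2\rangle\ \to u_e\to\ C_b,\ R_e$ |
| 2 | $\langle b_1\rangle,\ R_e\ \to z_e\to\ C_s$ | $R_e\ \to u_e\to\ C_b,\ \langle s_3\rangle$ |
| 3 | $\langle b_2\rangle,\ C_s\ \to z_e\to\ R_e$ | $C_b\ \to u_e\to\ R_e,\ \langle s_1\rangle$ |

Fix a cluster of $G$, with center $w$, and put $C=C_w$. If this star has an edge $e$ of color $k$ with leaf $w'$, write $R_k,u_k,z_k,C_k$ for $R_e,u_e,z_e,C_{w'}$. In the lists below, omit the symbols of any color that is absent from the star.

Suppose that the center is a block. In row $k$ of the table we then have $C_b=C$ and $C_s=\langle s_{k+1}\rangle=C_k$, while $\langle b_{k+2}\rangle$ is either $R_{k+1}$ or $C$. In both cases every arrow points to the right in the list
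$$C_1,\ u_1,\ R_1,\ z_1,\ R_2,\ u_2,\ C,\ u_3,\ C_3,\ z_3,\ R_3,\ z_2,\ C_2.$$

Suppose that the center is a sum. Then $C_s=C$ and $C_b=\langle b_{k+2}\rangle=C_k$, while $\langle s_{k+1}\rangle$ is either $R_{k+2}$ or $C$. In both cases every arrow points to the right in the list
$$C_3,\ u_3,\ R_2,\ u_2,\ C_2,\ z_2,\ C,\ z_3,\ R_3,\ u_1,\ R_1,\ z_1,\ C_1.$$

Ordering each group by the appropriate list proves condition 2. ∎

*Proof of Theorem II.2.* Let $G_0$ consist of a single sum vertex. It is full, its empty marking is good, and $(n_0,m_0,r_0)=(1,0,1)$. Apply Lemma II.5 repeatedly to obtain $G_1,G_2,\dots$ Then $r_h=2^h$. By (3),
$$3n'+m'=5(3n+m),\qquad n'-2m'=-2(n-2m).$$
Hence $3n_h+m_h=3\cdot5^h$ and $n_h-2m_h=(-2)^h$, which gives $7n_h=6\cdot5^h+(-2)^h$. The number of blocks is $(n_h-r_h)/2=t_h$, and Lemma II.3 yields the chain.

For $h\ge2$, formula (2) gives $\frac13 5^h\le t_h\le\frac37 5^h$, so the overhead is at most $3(2/5)^h$. Take the least $h$ with $3(2/5)^h\le\epsilon$. Then $h\ge2$ and $(5/2)^h<15/(2\epsilon)$. By (1),
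$$t_h\le\frac37\Big(\frac{15}{2\epsilon}\Big)^{\gamma}<15\,\epsilon^{-\gamma}.\qquad∎$$

The graphs do not depend on the source or on the component codes. Up to relabeling, the example of Section II-B is $G_2$. The table below compares the first few chains with the scheme of [11] at equal overhead.

| $h$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| overhead $\epsilon=2^h/t_h$ | 0.444 | 0.163 | 0.0613 | 0.0242 | 0.0096 |
| blocks in Theorem II.2 | 9 | 49 | 261 | 1321 | 6669 |
| blocks in [11], at least | 21 | 151 | 1065 | 6817 | 43434 |

### D. Universal compression with polar codes

We use the source polarization theorem [2], [16], [17] in the following form. Fix $\beta\in(0,1/2)$ and a pair $(X,Y)$ with $X\in\mathbb F_q$ and $Y$ in a finite set. For $N$ a power of 2, there is a polar source code with rate $H_q(X|Y)+o(1)$, error probability at most $N2^{-N^\beta}$, and complexity $O(N\log N)$.

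**Corollary II.6.** *For every $0<\delta\le1$ there is an integer $t\le15(2/\delta)^\gamma$ with the following property. For every finite-alphabet source $(X,Y_1,Y_2,Y_3)$ with $X\in\mathbb F_q$, and every sufficiently large power of two $N$, there is a code of length $tN$ with rate at most*
$$\max_kH_q(X|Y_k)+\delta$$
*and error probability at most $tN2^{-N^\beta}$ at each decoder. Encoding and decoding take $O(tN\log N)$ operations.*

*Proof.* Take polar component codes with $L/N\le\min\{1,\max_kH_q(X|Y_k)+\delta/2\}$, and apply Theorem II.2 with $\epsilon=\delta/2$. Each terminal runs a bounded number of component encoders and decoders per block. ∎

Definition II.1 does not involve the source distribution. The same bound on $t$ therefore holds for compression without side information, when the distribution is one of three candidates and the decoder knows which.

## III. Limits of Length Optimization

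### A. Nested chains

In a two-way chaining step, the words of one decoder for one group of blocks are added to the sums of another group. We now allow this step to be nested to any depth, with groups of any sizes and any choice of decoder at each step.

Call a colored graph *nested* if it is a single vertex, or if it is obtained from two disjoint nested graphs $G'$ and $G''$ by adding edges of a single color that join blocks of $G'$ to sums of $G''$. The number of added edges may be zero. The three-decoder scheme of [11] is nested: it forms paths in colors 1 and 2 and then joins them in color 3.

**Theorem III.1.** *For $r\ge2$, the largest number of blocks in a full nested graph with excess $r$ is exactly $\binom r2$. In particular, a chain given by a full nested graph with overhead $\epsilon$ has length at least $2/\epsilon^2$.*

*Proof.* In any colored graph, let $v_k$ and $c_k$ be the numbers of blocks and of sums that have no edge of color $k$. The difference $v_k-c_k$ does not depend on $k$. Therefore
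$$\rho=v_1+v_2+c_3\qquad\text{and}\qquad\Phi=\rho^2-v_1^2-v_2^2-v_3^2$$
are unchanged when the colors are permuted. We prove by induction that a nested graph has at most $\Phi$ vertices.

A single vertex of either kind has $\Phi=1$. Suppose that $G$ is obtained by adding $g$ edges, say of color 3, from blocks of $G'$ to sums of $G''$. Then $g\le v_3'$ and $g\le c_3''$. The parameters $v_1,v_2$ are additive, while
$$v_3=v_3'+v_3''-g,\qquad\rho=\rho'+\rho''-g.$$
Put $\sigma=\rho-v_3=v_1+c_2=v_2+c_1$ for each graph. Using $\rho'\rho''-v_3'v_3''=\sigma'\rho''+v_3'\sigma''$, we obtain
$$\begin{aligned}
\tfrac12(\Phi-\Phi'-\Phi'')&=\rho'\rho''-\sum_kv_k'v_k''-g(\sigma'+\sigma'')\\
&=c_2'v_1''+c_1'v_2''+\sigma'(c_3''-g)+\sigma''(v_3'-g)\ \ge\ 0.
\end{aligned}$$
This completes the induction.

A full graph with $t$ blocks and excess $r$ has $v_k=0$ and $\rho=r$. It has $2t+r$ vertices, so $2t+r\le r^2$, that is, $t\le\binom r2$. Substituting $r=\epsilon t$ gives $t\ge2/\epsilon^2$.

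For equality, take as blocks the triples of nonnegative integers with total $r-2$, and as sums the triples with total $r-1$. Join the block $a$ to the sum $a+e_k$ in color $k$, where $e_k$ is the $k$-th unit vector. The vertices with a fixed third coordinate form a path in colors 1 and 2. Edges of color 3 join the blocks of each path to the sums of the next. This graph is full and nested, with $\binom r2$ blocks and excess $r$. ∎

Thus further nesting can improve the length of [11] by at most a factor of two asymptotically. Theorem II.2 improves it by an unbounded factor.

### B. Arbitrary chains

In the next bound the map $f$ of Definition II.1 is unrestricted and may be nonlinear. Some assumption on the component codes is needed, since three identical codes require no chaining.

**Theorem III.2.** *Suppose that $f_1,f_2,f_3$ are linear of rank $L$, and that each pair $(f_k,f_l)$ with $k\ne l$ has rank at least $(1+\eta)L$, where $\eta>0$. Then every chain with overhead $\epsilon$ has length*
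$$t\ge(\eta/\epsilon)^{3/2}.$$
*If two of its decoding orders are opposite, then $t\ge(\eta/\epsilon)^2$.*

*Proof.* Let $a_1,\dots,a_\ell$ be a longest sequence of indices that increases in two of the orders, say $<_k$ and $<_l$.

First we recall why $\ell\ge t^{1/3}$; see [13] and [18, Proposition 6]. For each of the three pairs of orders, label the index $i$ by the length of the longest common increasing sequence that ends at $i$. Any two indices are ranked alike by some pair of orders, and their labels for that pair differ. Hence $t\le\ell^3$. If two orders are opposite, that pair never ranks two indices alike, and so $t\le\ell^2$.

Next we list all indices as follows. For $j=1,\dots,\ell$, list the remaining $<_k$-predecessors of $a_j$ in the order $<_k$, then its remaining $<_l$-predecessors in the order $<_l$, and then $a_j$. At the end, list what is left in the order $<_k$.

No $a_j$ is listed before its turn, because the sequence increases in both orders. Every index is listed after all its predecessors in at least one of the two orders. Each $a_j$ is listed after all its predecessors in both.

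Let the blocks $X[i]$ be independent and uniform, and let $E_i$ be the collection of blocks listed before $i$. Measuring information in $q$-ary units, we have
$$M\ge\sum_iI\big(f(X);X[i]\mid E_i\big)=\sum_iI\big(f(X),E_i;X[i]\big).$$
The pair $(f(X),E_i)$ determines $f_k(X[i])$ or $f_l(X[i])$, so each term is at least $L$. For $i=a_j$ it determines both, and the term is at least $(1+\eta)L$. Therefore $M\ge(t+\eta\ell)L$ and $\epsilon\ge\eta\ell/t$. The two bounds on $\ell$ give the two claims. ∎

### C. An example with polar codes

The hypothesis of Theorem III.2 holds for ordinary polar codes. Our example extends the comparison of erasure and symmetric channels in [5].

Let $X$ be a uniform bit, and let $h_2$ denote the binary entropy function. Choose the side information as follows:

- $Y_1$ is the output of an erasure channel with erasure probability $1/2$.
- $Y_2$ is the output of a binary symmetric channel with crossover probability $p$, where $h_2(p)=1/2$.
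- $Y_3$ is the output of one of these two channels, selected by a fair coin that the decoder sees.

All three conditional entropies equal $1/2$. The polar encoder $f_k$ outputs the coordinates of the polar transform in a set $\mathcal F_k$ of size $N/2+o(N)$. Enlarge these sets by $o(N)$ indices to a common size $L$.

The first half of the transform is itself the polar transform of $N/2$ independent sums of two source bits. The conditional entropy of such a sum, given the two corresponding side information symbols, equals
$$\tfrac34,\qquad h_2\big(2p(1-p)\big)=0.7135\ldots,\qquad\tfrac9{16}+\tfrac14h_2\big(2p(1-p)\big)=0.7408\ldots$$
for $k=1,2,3$, respectively. For the last value, note that the entropy is $3/4$ unless both coins select the symmetric channel.

By source polarization, these three numbers are the limits of $|\mathcal F_k\cap[N/2]|/(N/2)$. They differ pairwise by more than $0.0091$. Since the sets have equal size, $|\mathcal F_k\cup\mathcal F_l|\ge1.009L$ for $k\ne l$ and all large $N$.

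For these polar codes, for all large $N$ and $0<\epsilon\le1$, the least length $t(\epsilon)$ of a chain with overhead at most $\epsilon$ therefore satisfies
$$(0.009/\epsilon)^{3/2}\ \le\ t(\epsilon)\ \le\ 15\,\epsilon^{-\gamma}.$$
The exact exponent remains open. Counting common subsequences alone cannot raise the lower exponent, because the bound $\ell\ge t^{1/3}$ is tight up to rounding for three orders [13], [18].

## References

[1] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 7, 2009.

[2] E. Arıkan, "Source polarization," *Proc. IEEE ISIT*, 2010.

[3] S. B. Korada, *Polar Codes for Channel and Source Coding*, Ph.D. thesis, EPFL, 2009.

[4] D. Sutter and J. M. Renes, "Universal polar codes for more capable and less noisy channels and sources," arXiv:1312.5990.

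[5] S. H. Hassani, S. B. Korada, and R. Urbanke, "The compound capacity of polar codes," *Proc. Allerton Conf.*, 2009.

[6] E. Abbe, "Universal polar coding and sparse recovery," arXiv:1012.0367.

[7] S. H. Hassani and R. Urbanke, "Universal polar codes," arXiv:1307.7223.

[8] E. Şaşoğlu and L. Wang, "Universal polarization," arXiv:1307.7495.

[9] B. Shuval and I. Tal, "Universal polarization for processes with memory," arXiv:1811.05727.

[10] M. Mondelli, S. H. Hassani, I. Sason, and R. Urbanke, "Achieving Marton's region for broadcast channels using polar codes," arXiv:1401.6060.

[11] M. Ye and A. Barg, "Universal source polarization and an application to a multi-user problem," arXiv:1408.6824.

[12] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

[13] P. Beame and D.-T. Huynh-Ngoc, "On the value of multiple read/write streams for approximating frequency moments," *Proc. IEEE FOCS*, 2008, pp. 499–508.

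[14] M. C. Golumbic, T. Hirst, and M. Lewenstein, "Uniquely restricted matchings," *Algorithmica*, vol. 31, pp. 139–154, 2001.

[15] J. Baste, D. Rautenbach, and I. Sau, "Uniquely restricted matchings and edge colorings," arXiv:1611.06815.

[16] E. Arıkan and E. Telatar, "On the rate of channel polarization," *Proc. IEEE ISIT*, 2009.

[17] R. Mori and T. Tanaka, "Source and channel polarization over finite fields and Reed–Solomon matrices," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[18] P. Beame, E. Blais, and D.-T. Huynh-Ngoc, "Longest common subsequences in sets of permutations," arXiv:0904.1615.
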